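# Complexity of approximating the Ψ\*-dimension and related generalized dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\Psi_*$-dimension of a class of integer-valued functions is the largest Vapnik–Chervonenkis (VC) dimension obtainable by mapping the values to $\{0,1\}$. For a class given as a matrix, Shinohara proved that the corresponding decision problem is NP-complete, whereas the VC-dimension can be computed in $n^{O(\log n)}$ time. We ask whether this difference survives approximation. We treat the uniform dimension, in which one mapping serves all points, and the nonuniform one, in which each point has its own. We prove that, under randomized polynomial-time reductions, (1) approximating either dimension within any ratio below $3.372\ldots$ is NP-hard, (2) approximation within ratio $7$ in the uniform case, and $4.403\ldots$ in the nonuniform case, reduces to computing a VC-dimension, and (3) for the nonuniform dimension defined by parity mappings, the change from NP-hardness to quasi-polynomial time occurs exactly at $1/\beta_0=4.403\ldots$, where $H(\beta_0)+\beta_0=1$ and $H$ is the binary entropy. The nonuniform algorithms rest on a sharp inequality: independent random mappings retain, in expectation, a fraction $\beta_0$ of the dimension attained by the best mappings.

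## 1. Introduction

Ben-David et al. [2] measured the capacity of a class of integer-valued functions by translating its values, or *labels*, into bits. A family $\Psi$ of permitted translations defines the $\Psi$-dimension, the largest VC-dimension of a translated class. In the *uniform* version a single translation is used throughout the domain. In the *nonuniform* version it may vary from point to point.

Suppose that the class is given as a matrix of size $n$. The VC-dimension can then be computed in $n^{O(\log n)}$ time [8], and its decision problem is LOGNP-complete [14]. Shinohara [17] placed this problem and two generalizations in the class $\mathrm{SAT}_{\log^2 n}$. He also found an exception: for the family $\Psi_*$ of all translations, the uniform dimension problem is NP-complete. His reduction distinguishes dimension $K$ from dimension at most $K-1$. Dimensions enter sample bounds only up to constant factors, so it is natural to ask how accurately one must know the $\Psi_*$-dimension before the task becomes NP-hard.

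We know of no earlier work on this question. Manurangsi and Rubinstein [11] and Manurangsi [9] studied approximation of the VC-dimension. In particular, the randomized Gap Exponential Time Hypothesis excludes a polynomial-time $o(\log n)$-approximation [9]. This carries over to the $\Psi_*$-dimension, so quasi-polynomial time is the appropriate goal, but it gives no NP-hardness. Recent work treats the threshold dimension [10], another parameter with an NP-complete decision problem. On the algorithmic side, the comparison with the Natarajan dimension in [2] loses a factor logarithmic in the number of labels.

We show that NP-hardness persists for every ratio below $3.372\ldots$, and that at a larger constant ratio the problem reduces to the ordinary VC-dimension problem. The reduction simply chooses translations at random. It achieves ratio $7$ in the uniform case and $4.403\ldots$ in the nonuniform case, however many labels there are.

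The analysis uses only that $\Psi_*$ is closed under addition modulo 2. It therefore also covers the family $\Psi_\oplus$ of parities of the binary digits of a label. For this family we prove NP-hardness for every ratio below $4.403\ldots$. This determines the exact threshold for the nonuniform $\Psi_\oplus$-dimension. Unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial algorithm has a better ratio than random choice.

## 2. Preliminaries

Logarithms are to base 2, and $[K]=\{1,\ldots,K\}$. We identify $\{0,1\}$ with the field $\mathbb F_2$. The letter $H$ denotes both Shannon entropy and the binary entropy function. Define $\beta_0,\beta_1\in(0,1/2)$ by

$$H(\beta_0)+\beta_0=1,\qquad H(\beta_1)+\beta_1\log\tfrac43=1 .$$

Then $\beta_0=0.2270\ldots$ and $\beta_1=0.2964\ldots$. Put $\rho_0=1/\beta_0=4.403\ldots$ and $\rho_1=1/\beta_1=3.372\ldots$.

A nonempty finite class $\mathscr F$ of functions from a finite set $U$ to $\mathbb N$ is given as a matrix, with a row for each point and a column for each function. Entries are written in binary, and $n$ is the length of the input. A $\{0,1\}$-valued class *shatters* $S\subseteq U$ if its restrictions to $S$ make up all of $\{0,1\}^S$. Its *VC-dimension* is the largest size of such an $S$.

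**Definition 1.** Let $\Psi$ be a nonempty family of mappings $\mathbb N\to\{0,1\}$. For $\bar\psi=(\psi_x)_{x\in U}\in\Psi^U$, let $\bar\psi\mathscr F$ be the class of functions $x\mapsto\psi_x(f(x))$ with $f\in\mathscr F$. Write $\psi\mathscr F$ when all $\psi_x$ equal $\psi$. The *uniform* and *nonuniform $\Psi$-dimensions* are

$$\Psi\text{-dim}(\mathscr F)=\max_{\psi\in\Psi}\text{VC-dim}(\psi\mathscr F),\qquad \Psi\text{-dim}^+(\mathscr F)=\max_{\bar\psi\in\Psi^U}\text{VC-dim}(\bar\psi\mathscr F).$$

Clearly $\Psi\text{-dim}(\mathscr F)\le\Psi\text{-dim}^+(\mathscr F)\le\log|\mathscr F|$.

**Definition 2.** The family $\Psi_*$ consists of all mappings $\mathbb N\to\{0,1\}$. The family $\Psi_\oplus$ consists of the mappings $\psi_Q$, $Q\subseteq\mathbb N$, where $\psi_Q(a)$ is the parity of the binary digits of $a$ in the positions $Q$. A nonempty family is *linear* if it is closed under addition modulo 2.

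The definitions in [2, 17] also allow a null value. This makes no difference for $\Psi_*$, because replacing the null value by 0 preserves shattering.

Both $\Psi_*$ and $\Psi_\oplus$ are linear. The restrictions of a linear family to the labels of $\mathscr F$ form a finite vector space, and a *random member* of $\Psi$ means a uniformly distributed element of this space. For $\Psi_*$ and $\Psi_\oplus$ it can be sampled in polynomial time.

**Definition 3.** Let $\rho\ge1$. The *$\rho$-gap problem* for a dimension is to distinguish, given a matrix and an integer $K$, dimension at least $K$ from dimension less than $K/\rho$. A *$\rho$-approximation* of a dimension $d$ is a number between $d/\rho$ and $d$.

Our NP-hardness results use randomized polynomial-time reductions from 3SAT that are correct with probability at least $2/3$. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

Given functions $g_i:\Omega\to\mathbb F_2$ on a nonempty set $\Omega$, we say that they *shatter* an index set $S$ if $(g_i)_{i\in S}$ maps $\Omega$ onto $\mathbb F_2^S$. The next lemma is the core of the algebraic proofs of Sauer's lemma [5, 18].

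**Lemma 1.** *Every product $\prod_{i\in T}g_i$ is a linear combination of products $\prod_{i\in S}g_i$ over shattered sets $S\subseteq T$.*

**Proof.** If a pattern $y$ is missing on $T$, then $\prod_{i\in T}(g_i+y_i+1)=0$. Expanding expresses $\prod_{i\in T}g_i$ through products over proper subsets of $T$. The lemma follows by induction on $|T|$. □

## 3. VC-dimension under random mappings

In this section, we compare random mappings with optimal ones. If $\psi$ is optimal and $\xi$ is random, then $\xi+\psi$ is random as well, so $\psi$ is a sum of two random mappings. The usual counting bound for Boolean combinations of VC classes [4] then gives a fraction $H^{-1}(1/2)=0.110\ldots$ of the dimension. The following theorem gives the optimal fraction in the nonuniform case; its optimality is proved in Theorem 5.

**Theorem 1.** *Let $\Psi$ be linear and $K=\Psi\text{-dim}^+(\mathscr F)$. Let $\bar\xi$ consist of independent random members of $\Psi$. Then*

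$$\mathbb E\,\text{VC-dim}(\bar\xi\mathscr F)\ge\beta_0K,\qquad \Pr[\text{VC-dim}(\bar\xi\mathscr F)\ge\beta_0K]\ge2^{-K}.$$

The proof rests on the next lemma. Its first half is a spanning argument of the kind used for Sauer lemmas over larger alphabets (see [6]). Its second half uses a sequential coupling in the manner of Marton [12].

**Lemma 2.** *Let $g_i^1,g_i^2:\mathbb F_2^K\to\mathbb F_2$ satisfy $g_i^1(z)+g_i^2(z)=z_i$ for all $i\in[K]$. For $\tau\in\{1,2\}^K$, let $v(\tau)$ be the largest size of a set shattered by $(g_i^{\tau_i})_{i\in[K]}$. Then the average of $v(\tau)$ is at least $\beta_0K$.*

**Proof.** For $\sigma\in\{0,1,2\}^K$, put $g_\sigma=\prod_{i:\sigma_i\ne0}g_i^{\sigma_i}$. Let $D$ be the set of those $\sigma$ for which the functions $g_i^{\sigma_i}$ with $\sigma_i\neq0$ shatter $\{i:\sigma_i\ne0\}$.

The monomials $\prod_{i\in T}z_i$ span the $2^K$-dimensional space of functions on $\mathbb F_2^K$. On substituting $z_i=g_i^1+g_i^2$, each monomial becomes a sum of functions $g_\sigma$. By Lemma 1, each of these lies in the span of $\{g_\sigma:\sigma\in D\}$. Hence

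$$|D|\ge2^K. \tag{1}$$

We couple a uniform $\sigma\in D$ with a uniform $\tau\in\{1,2\}^K$, one coordinate at a time. Let $p=(p_0,p_1,p_2)$ be the conditional distribution of $\sigma_i$ given $\sigma_1,\ldots,\sigma_{i-1}$. Given all earlier choices, draw $(\sigma_i,\tau_i)$ from a maximal coupling of $p$ and the uniform distribution on $\{1,2\}$. Both $\sigma$ and $\tau$ then have the required distributions, and the conditional probability of $\sigma_i=\tau_i$ is

$$t_i=\min(p_1,\tfrac12)+\min(p_2,\tfrac12).$$

Since $\sigma\in D$, the set $\{i:\sigma_i=\tau_i\}$ is shattered by $(g_i^{\tau_i})_i$. Thus $\mathbb E\,v(\tau)\ge Kt$, where $t=K^{-1}\sum_i\mathbb E\,t_i$.

We claim that $H(p)\le H(t_i)+t_i$. If $p_1,p_2\le1/2$, then $t_i=p_1+p_2$, and this is the grouping rule for entropy. If $p_1>1/2$, replace $p$ by $(1/2-p_2,\,1/2,\,p_2)$. This keeps $t_i$ and brings the first two probabilities closer together, so the entropy does not decrease and the previous case applies. The case $p_2>1/2$ is symmetric.

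By (1), the chain rule and concavity,

$$K\le H(\sigma)\le\sum_i\mathbb E\,[H(t_i)+t_i]\le K\,(H(t)+t).$$

Since $H(t)+t<1$ for $t<\beta_0$, we obtain $t\ge\beta_0$. □

**Proof of Theorem 1.** We may assume $K\geq 1$. Choose points $x_1,\ldots,x_K$, mappings $\psi_i\in\Psi$, and functions $f_z\in\mathscr F$ for $z\in\mathbb F_2^K$, such that $\psi_i(f_z(x_i))=z_i$. Put

$$\xi_i^1=\xi_{x_i},\qquad \xi_i^2=\xi_{x_i}+\psi_i,\qquad g_i^j(z)=\xi_i^j(f_z(x_i)).$$

Lemma 2 applies to every outcome of $\bar\xi$. For each fixed $\tau$, the mappings $\xi_i^{\tau_i}$ are independent random members of $\Psi$. So $v(\tau)$ has the same distribution as the VC-dimension of $\bar\xi\mathscr F$ restricted to $\{x_1,\ldots,x_K\}$.

Averaging over $\tau$ proves the first inequality. The second holds because, in every outcome, at least one of the $2^K$ values $v(\tau)$ is at least $\beta_0K$. □

In the uniform case we cannot choose between $\xi$ and $\xi+\psi$ separately at each point. Instead we interpolate over a random affine subspace through $\psi$, as in the local correction of Reed–Muller codes.

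**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. If $\Psi$ is linear, $K=\Psi\text{-dim}(\mathscr F)$, and $\xi$ is a random member of $\Psi$, then*

$$\Pr[\text{VC-dim}(\xi\mathscr F)\ge K/7]\ge c_0\,2^{-K}.$$

**Proof.** Choose $\psi$, $x_i$ and $f_z$ with $\psi(f_z(x_i))=z_i$. Let $m=\lfloor2K/5\rfloor$ and $d=\lfloor K/7\rfloor$. Take independent random members $\zeta_0,\ldots,\zeta_m$ of $\Psi$. For $t\in\mathbb F_2^{m+1}$ and $T\subseteq[K]$, put

$$\xi_t=\psi+\sum_{j=0}^m t_j\zeta_j,\qquad g_{T,t}(z)=\prod_{i\in T}\xi_t(f_z(x_i)).$$

For $t\ne0$, the mapping $\xi_t$ is a random member of $\Psi$. Moreover, $g_{T,t}$ is a polynomial in $t$ of degree at most $|T|$, whose coefficients are functions of $z$. A polynomial of degree at most $m$ sums to zero over $\mathbb F_2^{m+1}$. Hence, for $|T|=m$,

$$\prod_{i\in T}z_i=g_{T,0}(z)=\sum_{t\ne0}g_{T,t}(z).$$

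Suppose that $\text{VC-dim}(\xi_t\mathscr F)\le d$ for every $t\ne0$. By Lemma 1, the right-hand side lies in the span of the functions $g_{S,t}$ with $|S|\le d$. It therefore lies in the span of their coefficients as multilinear polynomials in $t$. The monomials on the left are linearly independent, so

$$\binom Km\le\sum_{j\le d}\binom Kj\cdot\sum_{j\le d}\binom{m+1}j\le2^{H(1/7)K+H(5/14)(m+1)}.$$

This is false for all $K$ above an absolute constant $K_0$, because

$$H(2/5)>0.970>0.968>H(1/7)+\tfrac25H(5/14).$$

For $K>K_0$, therefore, every outcome has some $t\ne0$ with $\text{VC-dim}(\xi_t\mathscr F)\ge d+1>K/7$. The probability in the theorem is then at least $2^{-m-1}\ge2^{-K}$.

For $K\le K_0$, it suffices that $\xi$ agree with $\psi$ on the labels $f_z(x_i)$. This is a consistent system of at most $K2^K$ linear conditions, so we may take $c_0=2^{-K_02^{K_0}}$. □

## 4. Complexity of the gap problems with large ratios

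We now turn the preceding bounds into reductions to the VC-dimension problem.

**Theorem 3.** *Let $\Psi$ be $\Psi_*$ or $\Psi_\oplus$. Let $(d,\rho)$ be either $(\Psi\text{-dim}(\mathscr F),\,7)$ or $(\Psi\text{-dim}^+(\mathscr F),\,\rho_0)$. In randomized polynomial time one can construct a $\{0,1\}$-valued class $\mathscr G$ such that $\text{VC-dim}(\mathscr G)\le d$ always, and $\text{VC-dim}(\mathscr G)\ge d/\rho$ with probability at least $1-2^{-n}$. In particular, the $\rho$-gap problem reduces to the VC-dimension problem with one-sided error.*

**Proof.** Translate the input matrix by random mappings $\lceil n|\mathscr F|/c_0\rceil$ times independently, as in Theorem 2 or Theorem 1 respectively. Each resulting matrix has VC-dimension at most $d$. Since $2^d\le|\mathscr F|$, one of them has VC-dimension at least $d/\rho$, except with probability at most $e^{-n}$.

In each matrix, complement rows so that the first column becomes zero. This does not change the shattered sets. Place the matrices along the diagonal of one matrix, with zeros elsewhere, and let $\mathscr G$ be the class it represents.

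No column has a 1 in two different blocks, so a shattered set lies in one block. On that block, the other columns contribute only the zero pattern, which is already present. Thus $\text{VC-dim}(\mathscr G)$ is the maximum of the VC-dimensions of the blocks. □

**Corollary 1.** *In each case of Theorem 3, a $\rho$-approximation can be computed in randomized time $n^{O(\log n)}$. For $\Psi_*$, it can also be computed in deterministic quasi-polynomial time.*

**Proof.** For the first statement, compute $\text{VC-dim}(\mathscr G)$ by exhaustive search.

For the second, fix a set $S$ of $d$ points that is shattered under optimal mappings. Consider the event that the random mappings shatter some subset of $S$ of size at least $d/\rho$. It is an OR over subsets, of an AND over patterns, of an OR over columns, of an AND of literals in the random bits. Since $2^d\le n$, this is a depth-4 circuit of polynomial size. By Theorem 1 or 2, applied to the restriction of $\mathscr F$ to $S$, it accepts with probability at least $c_0/n$.

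For each fixed depth, Nisan [13] gives an explicit generator with seed length $(\log s)^{O(1)}$ that preserves the acceptance probability of every circuit of size $s$ to within $1/s$. Take $s$ to be a sufficiently large polynomial in $n$, try all seeds, and return the largest VC-dimension found. □

## 5. Complexity of the gap problems with small ratios

In this section, we prove the hardness results. The same construction shows that the constant in Theorem 1 cannot be improved.

**Theorem 4.** *The following problems are NP-hard under randomized reductions, in both their uniform and nonuniform versions:*

1. *the $\rho$-gap $\Psi_*$-dimension problem, for every $\rho<\rho_1$;*
2. *the $\rho$-gap $\Psi_\oplus$-dimension problem, for every $\rho<\rho_0$.*

We cover the cube $\{0,1\}^K$ by sets of small VC-dimension and write each set using its own pairs of labels. If the formula is satisfiable, one mapping restores the whole cube. Otherwise, no mappings separate the pairs much better than random mappings do.

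The first lemma supplies the pairs. It adapts the test of Samorodnitsky and Trevisan [16] and the analysis of Håstad and Wigderson [7]. Their tables are folded, which cannot be required of a member of $\Psi_*$. We therefore draw both labels of a pair from the same table, so that a bias only makes separation less likely.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is an integer $k$ with the following property. From a 3-CNF formula $\Phi$ one can compute in polynomial time an integer $N$, polynomially bounded in $|\Phi|$, and a polynomial-time sampler of lists of $k$ pairs from $[N]$. For every multiple $K$ of $k$, the concatenation $(a_i,b_i)_{i\in[K]}$ of $K/k$ independent samples satisfies the following.*

(a) *If $\Phi$ is satisfiable, then for some $\psi:[N]\to\{0,1\}$,*
$$\Pr[\psi(a_i)=0\text{ and }\psi(b_i)=1\text{ for all }i]\ge2^{-\varepsilon K}.$$

(b) *If $\Phi$ is unsatisfiable, then for all $\psi_1,\ldots,\psi_K:[N]\to\{0,1\}$ and all $I\subseteq[K]$,*
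$$\Pr[\psi_i(a_i)\ne\psi_i(b_i)\text{ for all }i\in I]\le2^{\varepsilon K-|I|}.$$

**Proof.** Let $s=\lceil7/\varepsilon\rceil$ and $k=s^2$. Choose $\delta>0$ with $k(k\delta)^{1/4}\le2^{-k}$.

We use the hardness of Label Cover [1, 15] in the following form. There are finite sets $\Sigma,\Gamma$, depending only on $\delta$, and a polynomial-time map from $\Phi$ to a bipartite graph $(V,W,E)$, regular on $V$, with a map $\pi_{vw}:\Gamma\to\Sigma$ on each edge. An assignment of values $\sigma_v\in\Sigma$ and $\sigma_w\in\Gamma$ satisfies the edge $vw$ if $\pi_{vw}(\sigma_w)=\sigma_v$. If $\Phi$ is satisfiable, some assignment satisfies all edges. Otherwise, every assignment satisfies at most a fraction $\delta$ of them.

Identify $[N]$ with $W\times\mathbb F_2^\Gamma$. The sampler chooses a uniform $v\in V$ and then, independently:

- for each $p\in[s]$, a *row* $r_p=(w_p,g_p)$, where $w_p$ is a uniform neighbour of $v$ and $g_p\in\mathbb F_2^\Gamma$ is uniform;
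- for each $q\in[s]$, a *column* $(h_q,h'_q)$ of two independent uniform elements of $\mathbb F_2^\Sigma$;
- for all $p,q$, noise vectors $e_{pq},e'_{pq}\in\mathbb F_2^\Gamma$, whose entries are independently 1 with probability $1/s$.

It outputs the $k$ pairs

$$a_{pq}=(w_p,\ g_p+h_q\circ\pi_{vw_p}+e_{pq}),\qquad b_{pq}=(w_p,\ g_p+h'_q\circ\pi_{vw_p}+e'_{pq}).$$

For (a), let $\sigma$ satisfy all edges and put $\psi(w,g)=g(\sigma_w)$. All pairs receive the values $(0,1)$ if $g_p(\sigma_{w_p})=0$, $h_q(\sigma_v)=0$, $h'_q(\sigma_v)=1$ and $e_{pq}(\sigma_{w_p})=e'_{pq}(\sigma_{w_p})=0$ for all $p,q$. This has probability

$$2^{-3s}(1-1/s)^{2s^2}\ge2^{-7s}\ge2^{-\varepsilon k}.$$

Independence of the samples gives (a).

For (b), first consider a single mapping $\psi$ and a vertex $v$. For a row $r=(w,g)$ and $h\in\mathbb F_2^\Sigma$, define

$$G(r,h)=\mathbb E_e(-1)^{\psi(w,\,g+h\circ\pi_{vw}+e)},\qquad \bar G(r)=\mathbb E_hG(r,h),\qquad D=G-\bar G,$$

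$$\Delta_v=\mathbb E_{r,r'}\big(\mathbb E_hD(r,h)D(r',h)\big)^2,$$

where $r,r'$ are independent rows. Two applications of the Cauchy–Schwarz inequality show that, for all functions $A,B$ with values in $[-1,1]$,

$$|\mathbb E_{r,h}A(r)B(h)D(r,h)|\le\Delta_v^{1/4}. \tag{2}$$

**Claim 1.** *If $\Phi$ is unsatisfiable, then $\mathbb E_v\Delta_v\le k\delta$.*

**Proof.** Write $\chi_J(g)=(-1)^{\sum_{j\in J}g(j)}$ and expand $(-1)^{\psi(w,g)}=\sum_{J\subseteq\Gamma}c_w(J)\chi_J(g)$. Then $\sum_Jc_w(J)^2=1$. Let $J^{vw}$ be the set of elements of $\Sigma$ with an odd number of $\pi_{vw}$-preimages in $J$, and put $\theta=1-2/s$. We have

$$D((w,g),h)=\sum_{J:\,J^{vw}\ne\emptyset}c_w(J)\,\theta^{|J|}\chi_J(g)\,\chi_{J^{vw}}(h).$$

Orthogonality in $h$, followed by Parseval's identity in the two vectors $g,g'$, gives

$$\Delta_v=\mathbb E_{w,w'}\sum_{J,L:\ J^{vw}=L^{vw'}\ne\emptyset}c_w(J)^2\,c_{w'}(L)^2\,\theta^{2|J|+2|L|}.$$

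Since $\theta^{2j}\le e^{-4j/s}\le s/j$ for $j\ge1$, the last factor is at most $k/(|J||L|)$.

Define a random assignment as follows. Each $w$ chooses $J$ with probability $c_w(J)^2$ and takes a uniform element of $J$. Independently, each $v$ chooses a uniform neighbour $w'$, chooses $L$ with probability $c_{w'}(L)^2$, and takes the image under $\pi_{vw'}$ of a uniform element of $L$. A vertex whose set is empty takes any value.

If $J^{vw}=L^{vw'}\ne\emptyset$, the edge $vw$ is satisfied with probability at least $1/(|J||L|)$. The expected fraction of satisfied edges is therefore at least $\mathbb E_v\Delta_v/k$. It is also at most $\delta$. □

**Proof of Lemma 3** (*conclusion*). Fix mappings $\psi_{pq}$ and a set $I\subseteq[s]^2$. Given $v$, the rows and the columns, the events $\psi_{pq}(a_{pq})\ne\psi_{pq}(b_{pq})$ are independent. Their probabilities are

$$P_{pq}=\tfrac12\big(1-G(r_p,h_q)\,G(r_p,h'_q)\big),$$

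where $G$ is formed from $\psi_{pq}$. In $\mathbb E\prod_{(p,q)\in I}P_{pq}$, replace the factors one at a time by

$$\bar P_{pq}=\tfrac12\big(1-\bar G(r_p)^2\big)\in[0,\tfrac12].$$

The difference between the two factors is

$$\bar P_{pq}-P_{pq}=\tfrac12D(r_p,h_q)\,G(r_p,h'_q)+\tfrac12\bar G(r_p)\,D(r_p,h'_q).$$

To bound the effect of this replacement, fix $v$ and all other rows and columns. No other factor depends on both row $p$ and column $q$. The product of the other factors therefore has the form $A(r_p)B(h_q,h'_q)$, where $A$ and $B$ take values in $[0,1]$. Apply (2) to the first term with $h'_q$ fixed, and to the second with $h_q$ fixed. By Claim 1 and concavity, the replacement changes the expectation by at most $(k\delta)^{1/4}$.

Hence all pairs in $I$ are separated with probability at most

$$2^{-|I|}+k(k\delta)^{1/4}\le2^{1-|I|}.$$

Multiplying over $K/k\le\varepsilon K$ independent samples gives (b). □

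We next describe the covering of the cube. Fix constants $0<\beta<1/2$, $\beta<\alpha\le1$, $0<\eta\le1/2$ and $0<\varepsilon<1$ such that

$$1-H(\beta)+5\varepsilon\le\alpha\log\frac2{1+\eta}. \tag{3}$$

For a sufficiently large constant $\ell$, there is a set $C\subseteq\{0,1\}^\ell$ with $|C|\le2^{(1-H(\beta)+\varepsilon)\ell}$ such that every word is within Hamming distance $\beta\ell$ of $C$. Indeed, a ball of this radius has $b=2^{(H(\beta)-o(1))\ell}$ elements, and $\lceil\ell2^\ell/b\rceil$ random centres leave at most $2^\ell e^{-\ell}<1$ words uncovered in expectation. Put

$$\gamma=\eta^\ell(\alpha-\beta)/\ell .$$

Let $K$ be a multiple of $\ell$, and divide $[K]$ into blocks of length $\ell$. For a *centre* $c\in C^{K/\ell}$, let $A_c$ be the set of words that differ from $c$ in at most $\beta\ell$ positions of each block. The sets $A_c$ cover $\{0,1\}^K$.

**Definition 4.** The *piece* with centre $c$ and pairs $(a_i,b_i)_{i\in[K]}$ is the class $\{f_z:z\in A_c\}$ on the domain $[K]$, where $f_z(i)=a_i$ if $z_i=0$, and $f_z(i)=b_i$ if $z_i=1$.

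The blocks ensure that one piece supplies only an exponentially small fraction of the patterns on any set of $\alpha K$ points. Large sets with small projections were also constructed by Bourgain et al. [3], by other means. Here the property gives a doubly exponential tail bound.

**Lemma 4.** *Let $\varepsilon K\ge2$. Let $\mathscr F$ be a union of at most $2^{(1-H(\beta)+3\varepsilon)K}$ pieces, indexed by $u$, with pairs $(a_{ui},b_{ui})$. Let $\bar\psi=(\psi_i)_{i\in[K]}$ be mappings to $\{0,1\}$. The pairs and the mappings may be random. Suppose that*

(i) *the sets $T_u=\{i:\psi_i(a_{ui})\ne\psi_i(b_{ui})\}$ are independent, and $\Pr[I\subseteq T_u]\le2^{\varepsilon K-|I|}$ for all $u$ and $I$;*

(ii) *either $\eta=1/2$, or $a_{ui}=0$ for all $u$ and $i$.*

*Then $\Pr[\text{VC-dim}(\bar\psi\mathscr F)\ge\alpha K]\le2^{K-2^{\gamma K-1}}$.*

**Proof.** Fix $S\subseteq[K]$ with $|S|\ge\alpha K$. For the moment, also fix the pairs and the mappings. Draw $y\in\{0,1\}^S$ with independent coordinates, where $y_i=\psi_i(0)$ with probability $\eta$. We bound in two ways the probability that piece $u$ produces $y$ under $\bar\psi$.

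First, at each $i\notin T_u$ the piece produces only the value $\psi_i(a_{ui})$. By (ii), the probability is at most $\eta^{|S\setminus T_u|}$.

Second, at least $(\alpha-\beta)K/\ell$ blocks contain more than $\beta\ell$ points of $S$. No word of $A_c$ differs from $c$ at all points of $S$ in such a block. On these points the piece therefore has fewer restrictions than there are binary patterns, and some pattern is not produced. The word $y$ takes this missing pattern with probability at least $\eta^\ell$, independently for different blocks. So the probability is at most $(1-\eta^\ell)^{(\alpha-\beta)K/\ell}\le2^{-\gamma K}$.

Put $Z_u=\min\{1,\ 2^{\gamma K}\eta^{|S\setminus T_u|}\}$. We have shown that piece $u$ produces $y$ with probability at most $2^{-\gamma K}Z_u$. Consequently, if $S$ is shattered, then

$$\sum_uZ_u\ge2^{\gamma K}. \tag{4}$$

Now let the pairs and the mappings vary. By (i),

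$$\mathbb E\,\eta^{|S\setminus T_u|}=\sum_{I\subseteq S}\eta^{|S|-|I|}(1-\eta)^{|I|}\Pr[I\subseteq T_u]\le2^{\varepsilon K}\Big(\frac{1+\eta}2\Big)^{|S|}.$$

Together with (3) and the bound on the number of pieces, this yields

$$\sum_u\mathbb EZ_u\le2^{\gamma K-\varepsilon K}\le2^{\gamma K-2}.$$

The variables $Z_u$ are independent and lie in $[0,1]$, and so $\mathbb E\,2^{Z_u}\le1+\mathbb EZ_u\le4^{\mathbb EZ_u}$. By Markov's inequality applied to $2^{\sum_uZ_u}$, the event (4) has probability at most $2^{-2^{\gamma K-1}}$. A union bound over $S$ completes the proof. □

**Proof of Theorem 4.** Put $\alpha=1/\rho$.

(1) Take $\beta=\beta_1$ and $\eta=1/2$. Since $\alpha>\beta_1$, condition (3) holds for a small rational $\varepsilon>0$. Apply Lemma 3 to $\Phi$. By adding unused labels, we may assume that $N$ exceeds any required constant. Choose a multiple $K$ of $k\ell$ with $K=O(\log N)$, $\varepsilon K\ge2$ and $2^{\gamma K}\ge N^2$.

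For each centre $c$, sample $2^{\lfloor2\varepsilon K\rfloor}$ lists of $K$ pairs, all independently, and form the corresponding pieces with centre $c$. Such sampling of a verifier's tests is familiar from the hardness of the clique problem [19]. Let $\mathscr F$ be the union of the pieces. Their number is within the bound of Lemma 4. The matrix of $\mathscr F$ has $K$ rows and $2^{O(K)}=N^{O(1)}$ columns, and it can be constructed in polynomial time.

Suppose that $\Phi$ is satisfiable, and take $\psi$ from Lemma 3(a). Except with probability at most $2^K\exp(-2^{\varepsilon K-1})=o(1)$, every centre $c$ has a piece all of whose pairs are mapped to $(0,1)$. The image of this piece is $A_c$. Thus $\psi\mathscr F=\{0,1\}^K$, and both dimensions equal $K$.

Suppose that $\Phi$ is unsatisfiable. By Lemma 3(b), Lemma 4 applies to each of the $2^{KN}$ sequences of mappings on $[N]$. Hence

$$\Pr[\Psi_*\text{-dim}^+(\mathscr F)\ge\alpha K]\le2^{KN+K-N^2/2}=o(1).$$

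Outside this event, both dimensions are less than $K/\rho$.

(2) Take $\beta=\beta_0$. Since $1-H(\beta_0)=\beta_0<\alpha$, condition (3) holds for sufficiently small $\eta$ and $\varepsilon$. Use the same construction, but replace every sampled pair $(a,b)$ by

$$(0,\ 2^a\oplus2^b),$$

where $\oplus$ is bitwise addition modulo 2. The new labels have at most $N+1$ binary digits.

Let $\psi$ be the indicator function of $Q\cap[N]$. Then $\psi_Q(0)=0$ and $\psi_Q(2^a\oplus2^b)=\psi(a)+\psi(b)$. So $\psi_Q$ maps the new pair to $(0,1)$ if $\psi$ separates $a$ from $b$, and to $(0,0)$ otherwise.

The satisfiable case now follows from Lemma 3(a) as before. In the unsatisfiable case, Lemma 3(b) gives condition (i) of Lemma 4, and the second alternative of (ii) holds. There are again at most $2^{KN}$ sequences of mappings to consider, and the same union bound applies. □

Theorem 4 and Corollary 1 meet for the nonuniform $\Psi_\oplus$-dimension.

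**Corollary 2.** *Assume that 3SAT has no bounded-error randomized quasi-polynomial algorithm. Then the nonuniform $\Psi_\oplus$-dimension has a randomized quasi-polynomial $\rho$-approximation algorithm if and only if $\rho\ge\rho_0$.*

Finally, Lemma 4 shows without any complexity assumption that $\beta_0$ is the best constant in Theorem 1, already for $\Psi_*$.

**Theorem 5.** *For every $\alpha\in(\beta_0,1]$ there are $\gamma>0$ and, for infinitely many $K$, a class $\mathscr F$ on $K$ points with $\Psi_*\text{-dim}(\mathscr F)=K$, such that independent random members of $\Psi_*$ satisfy*

$$\Pr[\text{VC-dim}(\bar\xi\mathscr F)\ge\alpha K]\le2^{K-2^{\gamma K-1}}.$$

*The same bound holds when one random mapping is used at all points.*

**Proof.** Choose the constants as in part (2) of the last proof. Take one piece for each centre, with all $a_{ui}$ equal to 0 and all $b_{ui}$ distinct and positive. The mapping that sends 0 to 0 and every other label to 1 restores the cube. Under either kind of random choice, the sets $T_u$ are independent uniform subsets of $[K]$, so Lemma 4 applies. □

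## 6. Conclusion

The NP-hardness of the $\Psi_*$-dimension withstands approximation up to a constant ratio, and at a larger constant ratio the problem reduces to the VC-dimension problem. The bounds, all under randomized reductions, are as follows.

| Dimension | NP-hard for | Reduces to VC-dimension for |
|---|---|---|
| uniform $\Psi_*$ | $\rho<3.372\ldots$ | $\rho\ge7$ |
| nonuniform $\Psi_*$ | $\rho<3.372\ldots$ | $\rho\ge4.403\ldots$ |
| uniform $\Psi_\oplus$ | $\rho<4.403\ldots$ | $\rho\ge7$ |
| nonuniform $\Psi_\oplus$ | $\rho<4.403\ldots$ | $\rho\ge4.403\ldots$ |

We have determined the exact threshold only in the last row. By Theorem 5, even quasi-polynomially many uniformly random trials cannot give a ratio below $\rho_0$ for $\Psi_*$, so a better algorithm must choose its mappings differently. We do not know whether the constant $1/7$ in Theorem 2 can be raised to $\beta_0$, which would settle the third row. It is also open whether the reductions of Theorems 3 and 4 can be carried out in deterministic polynomial time. For Theorem 3, this would place the gap problems in $\mathrm{SAT}_{\log^2n}$.
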